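# Graphs with Bounded Roughness Functionals and Near-Weyl Eigenvalue Growth on Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

Consider design points $x_1,\dots,x_n$ in the cube $\Omega=[0,1)^d$ and responses $y_i=f(x_i)+\varepsilon_i$, with independent standard Gaussian errors. A graph $G$ on the design is a choice of weights $w_{ij}=w_{ji}\ge0$. The weights may depend on the whole design, but not on $f$ or the responses. The Laplacian and the order-$s$ roughness functional are

$$(Lu)_i=\sum_j w_{ij}(u_i-u_j),\qquad R_s(f;G)=\frac1n f^\top L^sf,$$

where $f$ is identified with its vector of values. Let $0=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $L$. The analysis of the graph spectral test in Green's notes [1] asks two things of the graph:

$$R_s(f;G)\lesssim\|f\|_s^2\qquad\text{and}\qquad\lambda_k\gtrsim k^{2/d}.\tag{1}$$

Here $\|\cdot\|_s$ is a Hölder or Sobolev norm of order $s$. Either requirement alone can be met by rescaling a connected graph. The difficulty is to meet both.

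The notes study the first requirement for a kernel graph of radius $r\ge n^{-1/(2(s-1)+d)}$ on an i.i.d. sample with a $C^{s-1}$ density. Their Lemma 3 asserts it in expectation for every $f\in W^{s,2}(\mathcal X)$ on every Lipschitz domain $\mathcal X$. In that generality it is false, because of the boundary effect described in [4]. For example, take a uniform sample from $(0,1)$, $f(x)=x$ and $w_{ij}=(2nr^3)^{-1}\mathbf 1\{|x_i-x_j|\le r\}$. Given $x_i=x<r<1/2$, the mean of $(Lf)_i$ has absolute value $(1-1/n)(r^2-x^2)/(4r^3)$. Hence $\mathbb ER_2(f;G)\gtrsim1/r$.

Green, Balakrishnan and Tibshirani [2] later proved (1) for kernel graphs. For $s\ge2$ they assume that $f$ has zero trace and that the density is $C^{s-1}$ and bounded below. The radius condition limits their eigenvalue bound to $k\lesssim n^{d/(2(s-1)+d)}$, and their test is shown to be rate-optimal for $d\le4$. Shi, Balasubramanian and Polonik [3] treat other normalizations under hypotheses of the same kind.

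We ask which of these restrictions remain when the graph is free. Up to a factor $n^{o(1)}$, none does. We construct, on **every** set of $n$ points, a graph that satisfies (1) up to that factor for all $2\le k\le n$ and all orders up to a prescribed one. No density, domain, boundary condition or randomness is needed for the Hölder bound. The Sobolev bound holds in expectation and needs only bounded marginal densities.

The graph has long edges, and we show that this cannot be avoided. When $(s-1)(d-2)>2$, there is a Lipschitz domain on which, for a uniform sample, every graph with polynomially short edges misses (1) by a power of $n$.

## 1 Bounding the Roughness Functional when the Design is Arbitrary

Write $\|u\|_n^2=n^{-1}\sum_iu_i^2$ and

$$\|f\|_{C^s}=\max_{|\alpha|\le s}\sup_{[0,1]^d}|D^\alpha f|,\qquad \|f\|_{W^{s,2}}^2=\sum_{|\alpha|\le s}\|D^\alpha f\|_{L^2(\Omega)}^2 .$$

**Theorem 1.** *Fix integers $d,m\ge1$. There is $C=C(d,m)$ such that the following holds with*

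$$\omega_n=\exp\big(C\sqrt{\log n\,\log\log n}\big)=n^{o(1)}.$$

*To every design $x_1,\dots,x_n\in\Omega$, $n\ge3$, one can measurably assign a graph $G$ with the following properties, for all integers $1\le s\le m$.*

*(a) $\lambda_k\ge k^{2/d}/\omega_n$ for all $2\le k\le n$.*

*(b) $R_s(f;G)\le\|f\|_{C^s}^2$ for all $f\in C^s$. If $s$ is even, then also $\max_i|(L^{s/2}f)_i|\le\|f\|_{C^s}$.*

*(c) Suppose the design is random, with arbitrary dependence, and each $x_i$ has a density bounded by $p_{\max}$. Then $\mathbb ER_s(f;G)\le p_{\max}\|f\|_{W^{s,2}}^2$ for all $f\in W^{s,2}$.*

If the points lie in a Lipschitz domain $\mathcal X\subset\Omega$, Sobolev extension turns (c) into $\mathbb ER_s(f;G)\le c(\mathcal X,s)\,p_{\max}\|f\|^2_{W^{s,2}(\mathcal X)}$. So the bound sought in [1] does hold without boundary conditions, once the graph is changed.

The graph is dense, and we make no claim about the cost of computing it. We do not know whether $\omega_n$ can be replaced by a constant.

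**Corollary 1.** *Let $G$ be the graph of Theorem 1 on any fixed design. Let $d/4<s\le m$ and $\|f\|_{C^s}\le1$, and let $n$ be sufficiently large.*

*(a) Let $\kappa=\lceil n^{2d/(4s+d)}\rceil$, let $\Pi_\kappa$ project onto the first $\kappa$ eigenvectors, and let $b\ge1$. The test that rejects $f=0$ when $n\|\Pi_\kappa y\|_n^2>\kappa+b\sqrt{2\kappa}$ has Type I error at most $b^{-2}$. Its Type II error is at most $3/b$ whenever*

$$\|f\|_n^2\ge(4b+\omega_n^s)\,n^{-4s/(4s+d)}.$$

*(b) With $\tau=n^{-2s/(2s+d)}$, the penalized estimator $\hat f=(I+\tau L^s)^{-1}y$ satisfies $\mathbb E\|\hat f-f\|_n^2\le C\omega_n^{d/2}n^{-2s/(2s+d)}$.*

These are the classical exponents, which piecewise polynomial methods also attain. The corollary says that graph methods attain them on every design.

### 1.1 One step of the construction

Call a matrix a *Laplacian* if it is symmetric, has zero row sums, and has nonpositive off-diagonal entries. Without the sign condition, Theorem 1 would be easy: one could assign increasing eigenvalues to nested spaces of piecewise polynomials, such as Alpert's [13]. We build such spaces together with a true Laplacian that preserves them.

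In the construction, $c$ and $C$ denote positive constants depending only on $d$ and $m$, and $n$ is large in terms of $d$ and $m$. Set

$$B=\big\lceil e^{\sqrt{\log n\log\log n}}\big\rceil,\qquad J=\Big\lceil\frac{\log n}{\log B}\Big\rceil,\qquad \delta=B^{-2},\qquad\rho=\frac{1-\delta}{1+\delta}.$$

Round the design coordinatewise to $z_i=\lfloor Nx_i\rfloor/N$, where $N=B^{(m+1)J}\le n^C$.

For nonempty $S\subset[n]$, let $\mathcal P(S)\subset\mathbb R^S$ consist of the vectors $(g(z_i))_{i\in S}$ with $g$ a polynomial of degree at most $m$. Put $\|g\|_S^2=|S|^{-1}\sum_{i\in S}g_i^2$. Let $E_S$ be the $S\times S$ matrix with all entries $1/|S|$. We call $S$ *regular* if

$$\max_{i\in S}|g_i|\le K\|g\|_S\qquad\text{for all }g\in\mathcal P(S).\tag{2}$$

Lemma 3 supplies a value $1\le K\le C\sqrt{\log n}$ for which every set splits into at most $1+\log_2n$ regular sets.

The main step is a reversible Markov chain that moves polynomials by only $O(B^{-2})$, although it has essentially only $B^d$ different rows.

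**Lemma 1.** *Let $S$ be regular and let $\theta=1/(100K^2)$. There are a symmetric stochastic matrix $P$ on $S$ and a partition of $S$ into at most $(\log n)^CB^d$ parts such that:*

*(a) $Pg=\rho g$ for every $g\in\mathcal P(S)$ with mean zero;*

*(b) if $i,i'$ lie in the same part, then $|P_{ij}-P_{i'j}|\le\theta P_{ij}$ for all $j$;*

*(c) if $i,i'$ lie in the same part, then $|g_i-g_{i'}|\le\|g\|_S/B$ for all $g\in\mathcal P(S)$.*

The next lemma puts this chain in a form that can be iterated.

**Lemma 2.** *Let $\mathcal C$ be a partition of $S$ into regular sets that refines the partition of Lemma 1. Put $E=\bigoplus_{U\in\mathcal C}E_U$, $V=\bigoplus_{U\in\mathcal C}\mathcal P(U)$ and $\beta=2-\rho-\rho^2$. There is a matrix $A$ on $S$ such that:*

*(a) $A-(I-E)$ is a Laplacian;*

*(b) $A=\beta(I-E_S)$ on $\mathcal P(S)$;*

*(c) the range of $A-3I$ lies in $V$, and $A$ has norm at most $6$ on both $\ell^2$ and $\ell^\infty$.*

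Several ingredients come from elsewhere.

- The chain is a Gibbs sampler for an exponential family with a conjugate prior. Lemma 1(a) is the linear posterior mean identity of Diaconis and Ylvisaker [8]. Such samplers were diagonalized for classical families in [9].
- To make the stationary law uniform, we use a smoothed form of the moment measure problem of Cordero-Erausquin and Klartag [5]. It is analogous to the toric case of Donaldson's balanced metrics [7]. In the continuum, moment measures give diffusions with linear eigenfunctions; see Fathi [6] and the work of Klartag and Kolesnikov discussed there.
- The count of parts adapts Dudley's argument for approximating convex bodies [10], using Minty's parametrization [11].
- Lemma 3 is a version of the outlier removal of Dunagan and Vempala [12].

## 2 Bounding the Eigenvalues when the Roughness Functional is Small

Call a graph *$s$-admissible* if $R_s(f;G)\le1$ for each of the $d$ coordinate functions $f$. The graph of Theorem 1 is $s$-admissible for $s\le m$. By Markov's inequality, a bound in expectation gives admissibility with any fixed probability below one, after the weights are divided by a constant.

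**Theorem 2.** *Let $s\ge1$ be an integer and let $n$ be sufficiently large. Below, $C$ depends only on $d$, $s$ and the sampling distribution.*

*(a) Let the design be i.i.d. from a density on $\Omega$ that is bounded away from zero on some ball. With probability at least $1-1/n$, every $s$-admissible graph has $\lambda_\kappa\le C\kappa^{2/d}$ for all $\kappa\le n/\log^2n$.*

*(b) Suppose $(s-1)(d-2)>2$. There is a Lipschitz domain $\mathcal X\subset\Omega$, depending only on $d$, such that the following holds with probability at least $1-2/n$ for an i.i.d. uniform sample from $\mathcal X$. For every $r>0$, every $s$-admissible graph with edges of length at most $r$, and every $\kappa\le n/\log^2n$,*

$$\lambda_\kappa\le C\kappa^{2/d}\,h_*^{\,1-\frac1s-\frac2d}\log^2n,\qquad h_*=\max\Big\{r,\ \kappa^{-1/(d-1)},\ \frac{\kappa\log^4n}{n}\Big\}.$$

Part (a) shows that Theorem 1 is optimal up to the factor $\omega_n$.

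In part (b), the exponent of $h_*$ is positive. So if $r\le n^{-\epsilon}$ and $n^\epsilon\le\kappa\le n^{1-\epsilon}$, then $\lambda_\kappa$ falls short of $\kappa^{2/d}$ by a power of $n$. This range includes the value of $\kappa$ used for testing when $4s>d$. On this domain, no symmetric nonnegative reweighting of a neighborhood graph of such a radius can repair the argument of [1]. We make no claim about short edges when $(s-1)(d-2)\le2$.

## 3 Proofs

### 3.1 Proof of Lemma 1

Let $q=\dim\mathcal P(S)-1$. If $q=0$, take $P=E_S$ and a single part. Otherwise choose a polynomial map $\Phi:\mathbb R^d\to\mathbb R^q$ of degree at most $m$ such that the vectors $\Phi_i=\Phi(z_i)$ have mean zero and identity covariance over $S$. Their coordinates, together with the constant $1$, form an orthonormal basis of $\mathcal P(S)$. By (2), $|\Phi_i|\le K$.

**The chain.** For $u\in\mathbb R^S$ and $\xi\in\mathbb R^q$, define

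$$\psi_u(\xi)=\log\Big(\frac1{|S|}\sum_{i\in S}e^{\langle\xi,\Phi_i\rangle-u_i}\Big),\qquad \nu_i(\xi)=\frac1{|S|}e^{\langle\xi,\Phi_i\rangle-u_i-\psi_u(\xi)}.\tag{3}$$

Then $\psi_u$ is convex, $\sum_i\nu_i=1$, and $\nabla\psi_u=\sum_i\nu_i\Phi_i$. Let $\pi$ be the probability density proportional to $e^{-\delta\psi_u}$. By Lemma 4, we can choose $u$ so that each $\pi_i=|S|\nu_i\pi$ is a probability density whose mean $\mu_i$ satisfies

$$|\mu_i|\le CK\delta^{-1}\log n.\tag{4}$$

Set

$$Q_{ij}=\int\nu_j\pi_i=|S|\int\nu_i\nu_j\pi,\qquad P=(1-\delta)Q+\delta E_S.$$

Both matrices are symmetric and stochastic.

The density $\pi_i$ is proportional to $\exp(\langle\xi,\Phi_i\rangle-(1+\delta)\psi_u(\xi))$, so it is log-concave. Its gradient $(\Phi_i-(1+\delta)\nabla\psi_u)\pi_i$ is integrable, and therefore integrates to zero. Hence

$$\sum_jQ_{ij}\Phi_j=\int\nabla\psi_u\,\pi_i=\frac{\Phi_i}{1+\delta},$$

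which proves (a).

**The partition.** The log-likelihood ratio $\log(\pi_i/\pi_{i'})=\langle\xi,\Phi_i-\Phi_{i'}\rangle-u_i+u_{i'}$ is affine in $\xi$. Thus

$$\mathcal J_{ii'}:=\mathrm{KL}(\pi_i\|\pi_{i'})+\mathrm{KL}(\pi_{i'}\|\pi_i)=\langle\mu_i-\mu_{i'},\Phi_i-\Phi_{i'}\rangle\ge0.$$

Apply Fact A of Section 4 to $\Phi/K$. It splits $S$ into at most $C$ groups. Within each group, $\Phi_i=K\sigma(t_i)$ with $t_i\in(0,1)^d$, for a single map $\sigma$ whose first and second partial derivatives are bounded by $1$.

Fix a group, and put

$$H=C_0K^2\delta^{-1}\log n,\qquad\zeta_i=\frac KH\,D\sigma(t_i)^\top\mu_i.$$

Expand $\sigma$ at $t_i$ in the term of $\mathcal J_{ii'}$ containing $\mu_i$, and at $t_{i'}$ in the term containing $\mu_{i'}$. If $C_0$ is large enough, (4) gives $|\zeta_i|\le1$ and

$$\big|\mathcal J_{ii'}/H-\langle\zeta_i-\zeta_{i'},t_i-t_{i'}\rangle\big|\le|t_i-t_{i'}|^2.$$

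The points $\chi_i=\zeta_i+2t_i\in[-1,3]^d$ therefore satisfy

$$\langle\chi_i-\chi_{i'},t_i-t_{i'}\rangle\ge\mathcal J_{ii'}/H+|t_i-t_{i'}|^2.$$

Since $\mathcal J_{ii'}\ge0$, Cauchy–Schwarz yields first $|t_i-t_{i'}|\le|\chi_i-\chi_{i'}|$, and then $\mathcal J_{ii'}\le H|\chi_i-\chi_{i'}|^2$.

Let $\eta=(\log n)^{-3}$. Divide $[-1,3]^d$ into cubes of diameter at most $\eta/\sqrt H$, and split the group according to the cube containing $\chi_i$. In total there are at most $C(H/\eta^2)^{d/2}\le(\log n)^CB^d$ parts. Within a part,

$$\mathcal J_{ii'}\le\eta^2,\qquad|\Phi_i-\Phi_{i'}|\le CK\eta/\sqrt H\le1/B.$$

The second inequality proves (c), because every $g\in\mathcal P(S)$ has the form $g_i=\bar g+\langle a,\Phi_i\rangle$ with $|a|\le\|g\|_S$.

**Rows in the same part.** Let $i,i'$ lie in one part and put $Z=\log(\pi_i/\pi_{i'})$. By $\log x\le x-1$ and Pinsker's inequality,

$$\int Z^-\pi_i\le\int(\pi_{i'}-\pi_i)^+\le\eta.$$

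Hence $\int|Z|\pi_i\le\eta^2+2\eta\le3\eta$. By symmetry, the same bound holds under $\pi_{i'}$.

Since $Z$ is affine, Fact B shows that the set $\{|Z|>\theta/2\}$ has measure at most $2e^{-c\theta/\eta}\le n^{-4}$ under both densities. Outside this set, $|\pi_i-\pi_{i'}|\le\theta\pi_i$. As $\nu_j\le1$ and $\delta\ge1/n$, we obtain

$$|Q_{ij}-Q_{i'j}|\le\theta Q_{ij}+2n^{-4}\le\theta\big(Q_{ij}+\delta/|S|\big).$$

Multiplying by $1-\delta$ proves (b). ∎

### 3.2 Proof of Lemma 2

Let $\Pi=\bigoplus_U\Pi_U$ be the orthogonal projection onto $V$, and put $T=\Pi P\Pi$. This matrix is symmetric and has range in $V$. Since $\mathcal P(S)\subset V$, we have $T\mathbf 1=\mathbf 1$, and $Tg=\rho g$ for mean-zero $g\in\mathcal P(S)$.

**The entries of $T$.** Fix $U,U'\in\mathcal C$, and let $a$ be one entry of the $U\times U'$ block of $P$. By Lemma 1(b) and symmetry, all entries of this block are within $3\theta a$ of $a$. The projections $\Pi_U$ and $\Pi_{U'}$ fix constants, and by (2) they have norm at most $K$ on $\ell^\infty$. So all entries of the same block of $T$ are within $3\theta K^2a=0.03a$ of $a$.

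It follows that $T$ has nonnegative entries, and that $Y=(I-E)T$ satisfies

$$|Y_{ij}|\le T_{ij}/10,\qquad|(Y^\top Y)_{ij}|\le(T^2)_{ij}/100.\tag{5}$$

**The matrix $A$.** Define

$$A=(I-\rho^{-1}T)(I-E)(I-\rho^{-1}T)+(I-T)+(I-T^2).$$

The first term vanishes on constants, because $I-E$ does. It vanishes on mean-zero elements of $\mathcal P(S)$, because $I-\rho^{-1}T$ does. This gives (b), and in particular $A\mathbf 1=0$.

Since $I-E$ is an orthogonal projection, expanding gives $A=3I-E-W$, where

$$W=\big[T+\rho^{-1}(Y+Y^\top)\big]+\big[T^2-\rho^{-2}Y^\top Y\big].$$

By (5) and $\rho\ge1/2$, both brackets have nonnegative entries. The matrix $W$ is symmetric, and its row sums equal $2$. Thus $A-(I-E)=2I-W$ is a Laplacian, and $A$ has norm at most $6$ in both norms. Finally, $E$, $T$, $Y=T-ET$ and $Y^\top=T(I-E)$ all have range in $V$. Hence so does $A-3I$. ∎

### 3.3 Proof of Theorem 1

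For bounded $n$, take $L=\frac12(I-E_{[n]})$ and enlarge the constant in $\omega_n$. Assume from now on that $n$ is large. Every choice below depends only on the rounded design, which takes finitely many values, so the graph is measurable.

**Nested partitions.** We construct partitions $\mathcal C_0,\dots,\mathcal C_J$ of $[n]$ into regular sets, each refining the previous one. For each $S\in\mathcal C_j$, the points $(z_i)_{i\in S}$ will lie in a single half-open cube of the grid of mesh $B^{-j}$. Note that $x_i$ and $z_i$ lie in the same such cube, because $B^j$ divides $N$.

Lemma 3 gives $\mathcal C_0$. Given $S\in\mathcal C_j$, apply Lemma 1. Use its part (c) with $g$ equal to a coordinate measured from the corner of the cube. This shows that each part has extent at most $B^{-j-1}$ in every coordinate, so it meets at most $2^d$ cubes of the next grid. Split each part along that grid, and split the pieces into regular sets by Lemma 3. This defines $\mathcal C_{j+1}$, and

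$$|\mathcal C_j|\le\ell^{\,j+1}B^{dj},\qquad\ell=(\log n)^C.\tag{6}$$

Put $E_j=\bigoplus_{S\in\mathcal C_j}E_S$ and $V_j=\bigoplus_{S\in\mathcal C_j}\mathcal P(S)$. Then $V_0\subset\dots\subset V_J$. For $j<J$, let $A_j$ be the direct sum over $S\in\mathcal C_j$ of the matrices of Lemma 2, taken with the refinement $\mathcal C_{j+1}$.

**The Laplacian.** We have $2\delta\le\beta\le6\delta$, so $\gamma=1/(2\beta)$ lies in $[B^2/12,B^2/4]$. Define

$$M_j=A_j-\beta(I-E_j),\qquad L_0=(I-E_{[n]})+(I-E_0)+\sum_{j<J}\gamma^{j+1}M_j.\tag{7}$$

The matrix $M_j$ may have negative edge weights, but the preceding level compensates for them. Indeed, $\gamma\beta=1/2$ gives

$$L_0=(I-E_{[n]})+\sum_{j<J}\gamma^{j+1}\big[A_j-(I-E_{j+1})\big]+\frac12\sum_{j<J}\gamma^j(I-E_j)+\gamma^J(I-E_J).\tag{8}$$

Every summand in (8) is a Laplacian, by Lemma 2(a). Hence so is $L_0$.

**Eigenvalues.** Laplacians are positive semidefinite, and $E_j$ is a projection of rank $|\mathcal C_j|$. So (8) gives $\lambda_k(L_0)\ge1$ for $k\ge2$, and $\lambda_k(L_0)\ge\gamma^j/2$ for $k>|\mathcal C_j|$.

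Put $\Lambda=\ell^{J+1}$. If $k>\Lambda$, take the largest $j$ with $\Lambda B^{dj}<k$. Then $j<J$, since $B^J\ge n$, and $B^{j+1}\ge(k/\Lambda)^{1/d}$. By (6),

$$\lambda_k(L_0)\ge\frac{B^{2j}}{2\cdot12^J}\ge\frac{k^{2/d}}{2\cdot12^JB^2\Lambda^2}.\tag{9}$$

The final bound also holds for $2\le k\le\Lambda$, where it is smaller than $1$.

**Invariant subspaces.** If $i\le j$, then $M_j$ vanishes on $V_i$ by Lemma 2(b). If $i>j$, then $M_j-(3-\beta)I$ has range in $V_{j+1}\subset V_i$ by Lemma 2(c). Therefore $L_0$ preserves each $V_i$, and on $V_i$ only the terms with $j<i$ survive in the sum in (7).

It follows that $L_0$ has norm at most $CB^{2i}$ on $V_i$, in both $\ell^2$ and $\ell^\infty$. With $i=J$, the same bound holds on all of $\mathbb R^n$.

Take any $g_j\in V_j$ for $j<J$, and set $g_J=f$. Applying these bounds to the terms of $f=g_0+\sum_{j=1}^J(g_j-g_{j-1})$ gives

$$\|L_0^{s/2}f\|_n\le C\|f\|_n+CB^s\sum_{j<J}B^{sj}\|f-g_j\|_n.\tag{10}$$

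For even $s$, the same inequality holds in the maximum norm.

**Hölder functions.** On each cube of mesh $B^{-j}$, let $f_j$ be the Taylor polynomial of $f$ of degree $s-1$ at the center. Then $g_j=(f_j(z_i))_i$ belongs to $V_j$, and

$$|f(x_i)-f_j(z_i)|\le C(N^{-1}+B^{-sj})\|f\|_{C^s}\le CB^{-sj}\|f\|_{C^s}.$$

So the right side of (10) is at most $CJB^s\|f\|_{C^s}$, in either norm.

**Sobolev functions.** On each cube $\mathcal Q$ of mesh $B^{-j}$, let $f_j$ instead be the $L^2(\mathcal Q)$ projection of $f$ onto polynomials of degree at most $s-1$. The Bramble–Hilbert inequality gives $\|f-f_j\|_{L^2(\Omega)}\le CB^{-sj}\|f\|_{W^{s,2}}$. If $x_i\in\mathcal Q$, equivalence of norms on polynomials gives

$$|f_j(x_i)-f_j(z_i)|\le CN^{-1}B^j|\mathcal Q|^{-1/2}\|f\|_{L^2(\mathcal Q)}.$$

The functions $f_j$ are not random, and $N^{-1}B^j\le B^{-sj}$. With $g_j=(f_j(z_i))_i$, the density bound therefore yields

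$$\mathbb E\|f-g_j\|_n^2\le Cp_{\max}B^{-2sj}\|f\|_{W^{s,2}}^2.$$

By (10) and Minkowski's inequality, $(\mathbb E\|L_0^{s/2}f\|_n^2)^{1/2}\le CJB^s\sqrt{p_{\max}}\,\|f\|_{W^{s,2}}$.

**Normalization.** Set $L=L_0/(C_1J^2B^2)$ with $C_1$ large. Then (b) and (c) hold for all $1\le s\le m$. Part (a) follows from (9), because

$$\log\big(12^JJ^2B^4\Lambda^2\big)\le C(\log B+J\log\log n)\le C\sqrt{\log n\log\log n}.\qquad∎$$

### 3.4 Proof of Corollary 1

**Testing.** The statistic is noncentral $\chi^2_\kappa$ with noncentrality $\mu=n\|\Pi_\kappa f\|_n^2$. Its mean is $\kappa+\mu$ and its variance is $2\kappa+4\mu$. Chebyshev's inequality gives the Type I bound. By Theorem 1,

$$\|f-\Pi_\kappa f\|_n^2\le R_s(f;G)/\lambda_\kappa^s\le\omega_n^sn^{-4s/(4s+d)}.$$

So $\mu\ge2b\sqrt{2\kappa}$ under the stated alternative. The Type II error is then at most $4(2\kappa+4\mu)/\mu^2$, which is at most $3/b$ once $\kappa\ge8$.

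**Estimation.** The squared bias is at most $\tau R_s(f;G)\le\tau$. Since $4s>d$, the variance is

$$\frac1n\sum_k(1+\tau\lambda_k^s)^{-2}\le\frac1n\Big(1+C\omega_n^{d/2}\tau^{-d/(2s)}\Big).\qquad∎$$

### 3.5 Proof of Theorem 2

**Part (a).** For a coordinate function $f$, Hölder's inequality in an eigenbasis gives $R_1(f;G)\le R_s(f;G)^{1/s}\|f\|_n^{2-2/s}\le1$. Summing over coordinates, $n^{-1}\sum_{i<j}w_{ij}|x_i-x_j|^2\le d$.

Choose $2\kappa$ disjoint balls of radius $c\kappa^{-1/d}$ in the region where the density is bounded below. By Chernoff's bound, each concentric ball of half the radius contains at least $cn/\kappa$ points, except on an event of probability at most $2\kappa e^{-cn/\kappa}$. Take a union bound over $\kappa\le n/\log^2n$ and apply Lemma 5.

**The domain for part (b).** The hypothesis forces $d\ge3$ and $s\ge2$. For each $j\ge10$, place in the slab

$$\big(\tfrac1{j+1},\tfrac1j\big)\times(0,1)^{d-2}$$

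a number $\asymp j^{-2}2^{j(d-1)}$ of disjoint balls of radius $2^{-j}$. On such a ball, with center $a'$ and radius $h$, let $g(x')=h-|x'-a'|$. Let $g=0$ elsewhere. Then $g$ is $1$-Lipschitz, and

$$\mathcal X=\{(x',x_d):x'\in(0,1)^{d-1},\ 0<x_d<\tfrac12+g(x')\}$$

is a Lipschitz domain. It is a box with conical spikes of every small dyadic size.

If $h_*>2^{-11}$, the claim follows from (a). Otherwise choose $h=2^{-j}\in[2h_*,4h_*)$, so that $j\ge10$ and $r\le h/2$.

**Caps.** For a spike of size $h$ over $a'$, put $o=(a',\frac12-h)$. Its *cap* is the part of the spike where $|x-o|^2>3h^2$. A point of the spike at height $\frac12+t$ has $|x-o|^2\le2h^2+2t^2$. So points of the cap have $t>0.7h$ and $|x'-a'|<0.3h$. In particular, any point of $\mathcal X$ within $h/2$ of a cap belongs to the same spike.

Let $U$ be the union of the caps of size $h$, and let $v$ be its volume. The caps are scaled copies of one nonempty open set. Hence $v\asymp h/j^2\ge ch/\log^2n$.

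There are at most $Ch^{1-d}\le C\kappa$ caps, so $U$ contains $2\kappa$ disjoint balls of radius $c(v/\kappa)^{1/d}$. Moreover $nv/\kappa\ge c\log^2n$. By Chernoff's bound, each concentric ball of half the radius contains at least $cnv/\kappa$ points, and $U$ contains at most $Cnv$ points. With probability at least $1-1/n$, this holds for all relevant pairs $(j,\kappa)$ at once. This event does not depend on the graph.

**Edges touching the caps.** Define a vector field by $X(x)=x-o$ on each cap, and $X=0$ outside $U$. Then $|X|\le2h$. Consider an edge $\{i,k\}$ with $x_i$ in a cap. Its other endpoint lies in the same spike, and there are two cases.

- If $x_k$ is in the cap, then $\langle X(x_i)-X(x_k),x_i-x_k\rangle=|x_i-x_k|^2$.
- Otherwise $|x_k-o|\le|x_i-o|$, and the same inner product equals $\langle x_i-o,x_i-x_k\rangle\ge\frac12|x_i-x_k|^2$.

For edges that do not touch $U$, the inner product is zero. Write $(Lx)_i=\sum_kw_{ik}(x_i-x_k)$. Summing over edges and applying Lemma 6 to each coordinate, we find

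$$\frac1n\sum_{\{i,k\}\text{ touching }U}w_{ik}|x_i-x_k|^2\le\frac2n\sum_i\langle X(x_i),(Lx)_i\rangle\le\frac{4h}n\sum_{x_i\in U}|(Lx)_i|\le Chv^{1-1/s}.$$

Lemma 5 now gives

$$\lambda_\kappa\le\frac{Chv^{1-1/s}}{v\,(v/\kappa)^{2/d}}=C\kappa^{2/d}\,h\,v^{-1/s-2/d}\le C\kappa^{2/d}h_*^{\,1-1/s-2/d}\log^2n.$$

The last step uses $1/s+2/d<1$, which is equivalent to $(s-1)(d-2)>2$. ∎

## 4 Auxiliary Results

We use two published results. The first is a special case of the Yomdin–Gromov algebraic lemma [14]. A full proof, uniform over semialgebraic families, is in [15]. The second is Borell's lemma [16].

**Fact A.** *Let $\Psi:\mathbb R^d\to\mathbb R^q$ be a polynomial map of degree at most $m$. Then $\Psi(\mathbb R^d)\cap[-1,1]^q$ is covered by the images of at most $C(d,m,q)$ maps $(0,1)^d\to\mathbb R^q$ of class $C^2$, whose first and second partial derivatives are bounded by $1$. The bound does not depend on the coefficients of $\Psi$.*

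**Fact B.** *There is an absolute constant $c>0$ with the following property. If $Z$ is an affine function of a log-concave random vector and $\mathbb E|Z|\le a$, then $\mathbb P(|Z|>t)\le2e^{-ct/a}$ for all $t>0$.*

**Lemma 3.** *There is $1\le K\le C\sqrt{\log n}$, depending only on $n,d,m$, such that every nonempty $S\subset[n]$ is a disjoint union of at most $1+\log_2n$ sets satisfying (2).*

*Proof.* It is enough to find a regular subset containing at least half of $S$, and then to repeat on the remainder.

Let $D=\binom{m+d}d$ and $v_i=((Nz_i)^\alpha)_{|\alpha|\le m}\in\mathbb Z^D$. For nonempty $U\subset S$, let $\Gamma_U=\sum_{i\in U}v_iv_i^\top$, and let $\Delta_U$ be the product of its nonzero eigenvalues. Up to sign, $\Delta_U$ is a coefficient of the characteristic polynomial of an integer matrix. Hence

$$1\le\Delta_U\le(nDN^{2m})^D=:e^a,\qquad a\le C\log n.$$

Put $K^2=2D(a+1)$. The leverage of $i\in U$ is

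$$\tau_i=v_i^\top\Gamma_U^+v_i=\sup_{0\ne g\in\mathcal P(U)}\frac{g_i^2}{\sum_{k\in U}g_k^2}\le1.$$

The set $U$ is regular exactly when all its leverages are at most $K^2/|U|$. In particular, sets of size at most $K^2$ are regular, and we may assume $|S|>K^2$.

Start from $U=S$, and delete a point with $\tau_i>K^2/|U|$ for as long as one exists. A deletion either lowers the rank of $\Gamma_U$, or, by the matrix determinant lemma, multiplies $\Delta_U$ by $1-\tau_i\le e^{-K^2/|S|}$. So at each rank there are at most $1+a|S|/K^2\le(a+1)|S|/K^2$ deletions. There are at most $D$ ranks, and hence at most $|S|/2$ deletions in all. ∎

**Lemma 4.** *Let $(\Phi_i)_{i\in S}$ be as in Section 3.1. There is $u\in\mathbb R^S$ such that, in the notation of (3), the probability density $\pi\propto e^{-\delta\psi_u}$ satisfies $\int\nu_i\pi=1/|S|$ for all $i$, and the means of the densities $\pi_i=|S|\nu_i\pi$ satisfy (4).*

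*Proof.* Bars denote averages over $S$. We maximize

$$F(u)=\log\mathcal Z(u)-\delta\bar u,\qquad\mathcal Z(u)=\int_{\mathbb R^q}e^{-\delta\psi_u}.$$

**Growth of $\psi_u$.** For $\xi\ne0$, the numbers $a_i=1+\langle\xi,\Phi_i\rangle/(K|\xi|)$ lie in $[0,2]$ and average to $1$. By Jensen's inequality and the identity covariance,

$$\psi_u(\xi)\ge\frac1{|S|}\sum_ia_i\big(\langle\xi,\Phi_i\rangle-u_i-\log a_i\big)\ge\frac{|\xi|}K-2\,\overline{u^+}-\log2.\tag{11}$$

So $\psi_u$ attains its minimum. By dominated convergence, $F$ is finite and continuously differentiable, with

$$\partial F/\partial u_i=\delta\Big(\int\nu_i\pi-\frac1{|S|}\Big).\tag{12}$$

**Existence of a maximizer.** Adding $b+\langle\xi_0,\Phi_i\rangle$ to $u_i$ replaces $\psi_u(\xi)$ by $\psi_u(\xi-\xi_0)-b$, and leaves $F$ unchanged. We may therefore restrict to the closed set of $u$ with $\min\psi_u=\psi_u(0)=0$. This set contains $u=0$.

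For such $u$ we have $\overline{e^{-u}}=1$. Hence $\bar u\ge0$, $\overline{u^-}\le1$, and $u_i\ge-\log n$. By (11),

$$\psi_u(\xi)\ge\big(|\xi|/K-2\bar u-3\big)^+,\qquad\text{so}\qquad\mathcal Z(u)\le C(K/\delta)^q(1+\delta\bar u)^q.\tag{13}$$

On the other hand, $\psi_0(\xi)\le K|\xi|$ gives $\mathcal Z(0)\ge c(\delta K)^{-q}$. Thus $F(u)\ge F(0)$ implies

$$\delta\bar u\le C+2q\log K+q\log(1+\delta\bar u),$$

and so $\delta\bar u\le C\log n$. Together with $u_i\ge-\log n$, this confines $u$ to a compact set. Therefore $F$ has a global maximizer, at which (12) vanishes.

**The means.** At this maximizer, $\mathcal Z(u)\ge\mathcal Z(0)$. By (13),

$$\int e^{\delta|\xi|/(2K)}\pi\le CK^{2q}e^{2\delta\bar u}\le n^C.$$

Since $\pi_i\le n\pi$, Jensen's inequality gives $\delta|\mu_i|/(2K)\le C\log n$. ∎

**Lemma 5.** *Consider $2\kappa$ disjoint balls of radius $\epsilon$. Suppose that each concentric ball of radius $\epsilon/2$ contains at least $an>0$ design points. For any graph, let $\mathcal E=n^{-1}\sum w_{ij}|x_i-x_j|^2$, where the sum runs over edges with an endpoint in one of the balls. Then $\lambda_\kappa\le16\,\mathcal E/(\kappa a\epsilon^2)$.*

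*Proof.* For the ball with center $c_b$, put $\phi_b(x)=(\epsilon-|x-c_b|)^+$. These functions are $1$-Lipschitz, are positive on disjoint sets, and satisfy $\|\phi_b\|_n^2\ge a\epsilon^2/4$. At most two of them change along any edge. Hence

$$\sum_bR_1(\phi_b;G)\le2\mathcal E,\qquad R_1\Big(\sum_bt_b\phi_b;G\Big)\le2\sum_bt_b^2R_1(\phi_b;G).$$

At least $\kappa$ of the functions have $R_1(\phi_b;G)\le2\mathcal E/\kappa$. Apply the min–max principle to their span. ∎

The last lemma is a Gagliardo–Nirenberg inequality, valid on every graph.

**Lemma 6.** *Let $s\ge2$ be an integer, and suppose $\|u\|_\infty\le1$ and $R_s(u;G)\le1$. If $v>0$ and $S\subset[n]$ has at most $vn$ elements, then*

$$\frac1n\sum_{i\in S}|(Lu)_i|\le2^{s+2}v^{1-1/s}.$$

*Proof.* For $\tau>0$, the matrix $\tau(\tau I+L)^{-1}$ is stochastic. So $H=L(\tau I+L)^{-1}$ has norm at most $2$ on $\ell^\infty$. Since $L(I-H)=\tau H$,

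$$Lu=\tau(H+\dots+H^s)u+LH^su.$$

The first term is bounded entrywise by $2^{s+1}\tau$. For the second, the inequality $\lambda^2(\lambda/(\tau+\lambda))^{2s}\le\tau^{2-s}\lambda^s$ for $\lambda\ge0$ gives $\|LH^su\|_n\le\tau^{1-s/2}$. By Cauchy–Schwarz,

$$\frac1n\sum_{i\in S}|(Lu)_i|\le2^{s+1}\tau v+v^{1/2}\tau^{1-s/2}.$$

Take $\tau=v^{-1/s}$. ∎
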